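# A Pinsky Phenomenon for Weighted and Narrowband Multidimensional $L_1$-Optimal FIR Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-pass FIR filters that are optimal in the $L_1$ norm are valued for their flat passbands. We determine how far this property extends when the error is measured at all frequencies, with no transition band. For the weights $|2\sin(\omega/2)|^\alpha|\cos(\omega/2)|^\beta$, $\alpha,\beta\ge0$, we find the leading term of the DC error of every optimal filter of large degree $M$. For a fixed cutoff it has order $M^{\alpha-2}$ for at least one of any two consecutive degrees, while the interior ripple has order $M^{-2}$. We then treat unweighted $d$-dimensional filters with spherical support and passband in the narrowband limit: the order grows while the product $r$ of order and cutoff is fixed, and then $r$ grows away from an arithmetic progression. The DC error has exact order $r^{d-3}$, against $r^{(d-3)/2}$ for least squares. In three dimensions the DC gain oscillates between $1-2\mathscr C$ and $1+2\mathscr C$, where $\mathscr C=0.5409\ldots$ is the Hörmander–Bernhardsson constant. Consequently, there are optimal low-pass filters with arbitrarily small relative $L_1$ error whose DC gain is exactly zero.**

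***Index Terms*—Digital filtering, Hörmander–Bernhardsson function, $L_1$ norm, multidimensional filters, Pinsky phenomenon.**

## I. Introduction

The norm in which a low-pass filter is optimized decides where its error is placed. The minimax norm spreads the error evenly, and least squares moves it toward the band edge. Grossmann and Eldar [1] proposed the weighted $L_1$ norm, characterized its optimal filters, and gave a Newton method for computing them. Their main argument for this norm, supported by examples, is that it gives flatter bands than least squares.

This paper finds the limit of that advantage. Least squares has a known failure in higher dimensions: the spherical Fourier integrals of the indicator of a ball do not converge at its center when $d\ge3$. This is the Pinsky phenomenon [2]. One might expect the $L_1$ norm to suppress it. We prove that it does the opposite.

The simplest instance is one-dimensional. Take the weight $|1-e^{j\omega}|^2$, a fixed cutoff $\omega_c$, no transition band, and filter length $2M+1$. Put $\vartheta=(M+2)\omega_c$. As $M\to\infty$ with $\cos\vartheta$ bounded away from zero, the optimal filter has DC gain

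$$1+\mathscr C\,(\operatorname{sign}\cos\vartheta+\sin\vartheta)+o(1).\tag{1}$$

Here $\mathscr C=0.5409288\ldots$ is the least constant in $|f(0)|\le\mathscr C\|f\|_{L_1(\mathbb R)}$ for entire functions of exponential type at most $\pi$ [3], [4]. The same law holds for *unweighted* three-dimensional filters in the narrowband limit. Since $\mathscr C>1/2$, the gain passes through zero.

Earlier work on $L_1$ approximation of a step treats the overshoot at the jump [5] and the best approximation of an interval [6] or a spherical cap [7]. Localization of the $L_1$ error is studied in [8], and asymptotics of $L_1$-minimal polynomials for smooth positive weights in [9]. The extremal function for $\mathscr C$ was identified in [4], and its higher-dimensional analogues are studied in [10], [11]. The closest result is due to Solyanik [12]. He showed that the extremal polynomials of a Bohr–Favard problem on the sphere, normalized at the pole, converge to these functions after rescaling. Our problem has a node forced at an arbitrary cutoff, and it requires the *size* of the node polynomial at the pole relative to its size at the cutoff. We know of no earlier determination of the $L_1$ error at the center of the passband in these problems.

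Section II formulates the two design problems. Section III develops the asymptotics of the node polynomials. The main results, Theorems 3 and 4, are in Sections IV and V. Section VI compares them with least squares and constructs filters with zero DC gain.

## II. Problem Formulation

### A. Notations and Definitions

Fix $\alpha,\beta\ge0$, and put $\gamma=\alpha+\beta$ and $n=M+1$. Positive constants $c,C$ depend only on $\alpha,\beta$ unless stated otherwise. We write $j=\sqrt{-1}$, $\omega=u+jv$, $z=e^{j\omega}$ and $x=\cos\omega$. Let

$$W(\omega)=|2\sin(\omega/2)|^\alpha|\cos(\omega/2)|^\beta,\qquad \theta(\omega)=\Big(n+\frac\gamma2\Big)\omega-\frac{\alpha\pi}2 .\tag{2}$$

For complex $\omega$ with $0\le u\le\pi$, $W(\omega)$ denotes the analytic continuation from $(0,\pi)$, and $\delta(\omega)=\min(|\omega|,|\pi-\omega|)$. We have $|\sin(\omega/2)|^2=\sin^2(u/2)+\sinh^2(v/2)\ge|\omega|^2/\pi^2$, and similarly for the cosine. Hence

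$$W(u+t)\le|W(\omega)|\,\big(1+2|t|/\delta(\omega)\big)^\gamma,\qquad t\in\mathbb R.\tag{3}$$

The space $B_\alpha$ consists of the entire functions of exponential type at most one with $\int_{\mathbb R}|f(s)||s|^\alpha ds<\infty$.

### B. The Design Problems

Let $D=1$ on $[0,\omega_c]$ and $D=0$ on $(\omega_c,\pi]$. A real cosine polynomial $A$ of degree at most $M$ is *optimal* if its error $E=A-D$ minimizes $\int_0^\pi W|E|\,d\omega$. This is the problem of [1] on $\Omega=[0,\pi]$, with a weight that may vanish at the endpoints. A subscript $c$ denotes evaluation at $\omega_c$. In this problem, $o(1)$ refers to $n\sin\omega_c\to\infty$ and is uniform in the cutoff and in the choice of optimal filter.

A *$d$-dimensional filter of order $N$* is a real even trigonometric polynomial with frequencies $\mathbf k\in\mathbb Z^d$, $\|\mathbf k\|_2\le N$. It is optimal if it minimizes the unweighted $L_1$ distance on $[-\pi,\pi]^d$ to the indicator of the ball $\|\boldsymbol\omega\|_2\le\omega_c$.

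## III. The Mathematical Framework

### A. Characterization of the Optimal Filter

*Definition 1 (Canonical Polynomial):* A polynomial $R(x)$ of degree $n+1$ is canonical if its leading coefficient is positive, its zeros are simple and lie in $[-1,1]$, and $h(\omega)=\operatorname{sign}R(\cos\omega)$ satisfies

$$\int_0^\pi h(\omega)W(\omega)\cos k\omega\,d\omega=0,\qquad 0\le k<n.\tag{4}$$

If $R(x_c)=0$, then $A_R$ denotes the polynomial in $x$ of degree at most $M$ that interpolates $D$ at the other $n$ zeros of $R$.

The next lemma adapts the sign count of [1, Theorems 2 and 4].

*Lemma 1:* Let $n\sin\omega_c$ be large and let $A$ be optimal. Then

$$\int_0^\pi W|E|\,d\omega\le CW_c/n,\tag{5}$$

and one of the following holds.

1. The optimal filter is unique and equals $A_R$ for a canonical $R$.
2. There is a polynomial $R_0$ with $R_0(x_c)=0$ such that $R_\pm=(x\pm1)R_0$ are canonical and $A$ is a convex combination of $A_{R_+}$ and $A_{R_-}$.

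*Proof:* A normalized power of a Fejér kernel gives a nonnegative kernel of degree at most $M$ that is bounded by $Cn(1+n|t|)^{-\gamma-3}$ on $[-\pi,\pi]$. Its convolution with $D$ has error at most $C(1+n|\omega-\omega_c|)^{-\gamma-2}$. With (3), this gives (5).

The constants $0$ and $1$ have error at least $cW_c\delta_c$, so they are not optimal. Thus $E$ has finitely many zeros, and differentiating the norm shows that $\operatorname{sign}E$ satisfies (4). In particular $E$ changes sign at least $n$ times, and $A$ is not constant.

Regard $A$ as a polynomial in $x$. By Rolle's theorem, $E$ has at most $n$ zeros other than $x_c$.

Suppose it changes sign at $n$ such points. Then both bands contain zeros, and Rolle's theorem accounts for all the zeros of $A'$. So $A$ is monotone between the two zeros of $E$ adjacent to $x_c$. Hence $0<A(x_c)<1$, and $x_c$ is also a sign change. These $n+1$ points define $R$. Any other optimal error has weakly the same sign as $E$, so it vanishes at the same $n$ points. This is case 1.

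Otherwise $E$ changes sign at $x_c$ and at exactly $M$ other points. Let $Q_0$ be the monic polynomial with those $M$ zeros, and put $R_0=(x-x_c)Q_0$. Then $A_{R_\pm}=A+t_\pm Q_0$, where $t_\pm$ is the value of $-E/Q_0$ at $x=\mp1$. Since $ER_0$ has constant sign, $t_+t_-\le0$. This is case 2. ∎

### B. Asymptotics of Canonical Polynomials

For $a\in[-1,1]$ put $b(z)=(z-a)/(1-az)$ and $\rho=1-2ax+a^2$. On the strip $0<u<\pi$, write $b=e^{j\psi}$ with $\psi$ analytic and $0\le\operatorname{Re}\psi\le\pi$. Explicitly,

$$\rho(\omega)=(1-a)^2\cos^2\frac\omega2+(1+a)^2\sin^2\frac\omega2,\qquad \tan\frac{\psi(\omega)}2=\frac{1+a}{1-a}\tan\frac\omega2,\tag{6}$$

with $\psi\equiv\pi$ when $a=1$.

*Theorem 1 (Uniform Asymptotics):* There is $K=K(\alpha,\beta)$ with the following property. For large $n$, every canonical $R$ can be multiplied by a positive constant so that, for some $a\in[-1,1]$,

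$$R(\cos\omega)W(\omega)=\rho(\omega)\,e^{\varepsilon_2(\omega)}\cos\big(\theta(\omega)+\psi(\omega)+\varepsilon_1(\omega)\big).\tag{7}$$

This holds on all discs $|\omega-u_0|\le\delta(u_0)/4$ with $u_0\in(0,\pi)$ and $\delta(u_0)\ge2K/n$. There $\varepsilon_1,\varepsilon_2$ are analytic, real for real $\omega$, and bounded by $C/(n\delta(\omega))$.

*Proof:* See Appendix I. ∎

From now on, canonical polynomials are normalized as in (7).

### C. The Limit at DC

Formula (7) excludes a neighborhood of $\omega=0$. To describe that neighborhood, put

$$\phi_n(s)=\frac{R(\cos(s/n))}{n^\alpha\rho(1/n)}.$$

*Lemma 2:* For any sequence of canonical polynomials with $n\to\infty$, the functions $\phi_n$ are locally bounded in $\mathbb C$. Suppose also that $n(1-a)\to y\in(0,\infty]$. Then every subsequential limit $\phi$ is a real even entire function of type at most one with only real zeros, and $\phi(j)>0$. For $|\arg s|\le1/5$ and $s\to\infty$,

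$$s^\alpha\phi(s)=\frac{y^2+s^2}{y^2+1}\,e^{O(1/|s|)}\cos\Big(s-\frac{\alpha\pi}2+2\arctan\frac sy+O(1/|s|)\Big),\tag{8}$$

where the first factor is $1$ and the arctangent is $0$ if $y=\infty$. Moreover,

$$\int_{\mathbb R}f(s)\operatorname{sign}\phi(s)\,|s|^\alpha ds=0,\qquad f\in B_\alpha.\tag{9}$$

*Proof:* See Appendix II. ∎

*Theorem 2 (The Limit Function):* There is an entire function $\Phi_\alpha$, depending only on $\alpha$, such that $\phi_n\to\Phi_\alpha$ locally uniformly whenever $n(1-a)\to\infty$. It satisfies $\Phi_\alpha(0)>0$, and

$$\Phi_0(s)=\cos s,\qquad \Phi_1(s)=\frac{\sin s}s.$$

For $\alpha>1$, let $\mathcal N_\alpha$ be the least constant in

$$|f(0)|\le\mathcal N_\alpha\int_{\mathbb R}|f(s)||s|^{\alpha-2}ds,\qquad f\in B_{\alpha-2}.$$

Then $\Phi_\alpha$ attains equality, and $\Phi_\alpha(0)=2\mathcal N_\alpha/(\alpha-1)$. In particular, $\Phi_2(0)=2\mathscr C/\pi$.

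*Proof:* See Appendix II. ∎

For integer $\alpha\ge2$, $\Phi_\alpha$ is, up to scaling, the known extremal function of [4], [10], [11] in dimension $\alpha-1$. The value of $\Phi_2(0)$ also follows from (8) and the functional equation in [4, Theorem 1.1].

## IV. The Error of the Optimal Filter

*Theorem 3 (The DC Error):* Put

$$\kappa=\frac{n^{\alpha-2}\,W_c}{4\sin^2(\omega_c/2)}.$$

For every optimal filter there is $\tau\in[-1,1]$ such that, as $n\sin\omega_c\to\infty$,

$$E(s/n)=-\frac\pi2\,\kappa\,\Big[(\tau+\sin\theta_c)\,\Phi_\alpha(s)+o(1)\Big]\tag{10}$$

uniformly for bounded $s\ge0$. If $|\cos\theta_c|\ge C/(n\sin\omega_c)$, then the optimal filter is unique and $\tau=\operatorname{sign}\cos\theta_c$.

*Proof:* We first compute the error of $A_R$ for any canonical $R$ with $R(x_c)=0$. By (7), $\theta_c+\psi_c+\varepsilon_1(\omega_c)\equiv\sigma\pi/2\pmod{2\pi}$ for some $\sigma=\pm1$. Therefore

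$$\cos\psi_c=\sigma\sin\theta_c+O\Big(\frac1{n\delta_c}\Big),\qquad 0\le\sin\psi_c=\sigma\cos\theta_c+O\Big(\frac1{n\delta_c}\Big).\tag{11}$$

The functions $\operatorname{Re}\psi$, $\arg\rho$ and $\arg W$ are bounded on the strip, uniformly in $a$. So $\psi$, $\log\rho$ and $\log W$ have derivatives $O(1/\delta_c)$ on the disc of Theorem 1 centered at $\omega_c$. Put $\nu=n/\sin\omega_c$ and $Q=R/(x-x_c)$. Then (7) gives

$$Q(x_c+\zeta/\nu)=\frac{\sigma\nu\rho_c}{W_c}\Big(\frac{\sin\zeta}\zeta+o(1)\Big)\tag{12}$$

locally uniformly in $\zeta\in\mathbb C$. In particular, $\sigma=\operatorname{sign}R'(x_c)$.

For $x\in[-1,1]\setminus\{x_c\}$, the residue theorem gives Hermite's formula

$$A_R-D=\frac{Q(x)}{2\pi}\int_{\mathbb R}\frac{dt}{Q(x_c+jt)\,(x_c-x+jt)}.$$

All zeros of $Q$ are real, and by (12) two of them lie within $4/\nu$ of $x_c$. Hence $|Q(x_c+jt/\nu)|\ge|Q(x_c)|(1+t^2/16)$. Dominated convergence and $\int_{\mathbb R}(t/\sinh t)\,dt=\pi^2/2$ now give, whenever $\nu|x-x_c|\to\infty$,

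$$A_R-D=-\frac{\sigma\pi W_c}{4\nu^2\rho_c}\,\frac{R(x)}{(x-x_c)^2}\,(1+o(1)).\tag{13}$$

Take $x=\cos(s/n)$. Then $x-x_c=(1-x_c)(1+o(1))$ and $\nu(1-x_c)=n\tan(\omega_c/2)\to\infty$. By (6),

$$\cos^2(\omega_c/2)\,\rho(1/n)/\rho_c=\cos^2(\psi_c/2)+o(1).$$

Since $\phi_n$ is locally bounded, (13) becomes

$$A_R-D=-\sigma\pi\kappa\,\big[\cos^2(\psi_c/2)\,\phi_n(s)+o(1)\big].$$

Along a subsequence with $n(1-a)\to\infty$, we may replace $\phi_n$ by $\Phi_\alpha$ by Theorem 2. Along a subsequence with $n(1-a)$ bounded, (6) gives $\cos(\psi_c/2)\to0$, and the replacement is again valid. By (11), $2\sigma\cos^2(\psi_c/2)=\sigma+\sin\theta_c+o(1)$. This proves (10) for $A_R$ with $\tau=\sigma$. Lemma 1 extends it to all optimal filters.

Finally, suppose $|\cos\theta_c|\ge C/(n\sin\omega_c)$ with $C$ large. Then (11) forces $\sigma=\operatorname{sign}\cos\theta_c$ for every canonical $R$ vanishing at $x_c$. In case 2 of Lemma 1, $R_+'(x_c)$ and $R_-'(x_c)$ have opposite signs. So case 1 holds. ∎

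*Corollary 1 (Sharp Bounds on Flatness):* Fix $\omega_c\in(0,\pi)$ and a nondegenerate compact interval $I\subset(0,\pi)\setminus\{\omega_c\}$. For large $M$, with constants that may also depend on $\omega_c$ and $I$, every optimal filter satisfies

$$cM^{-2}\le\max_I|E|\le CM^{-2},\qquad |E(0)|\le CM^{\alpha-2}.$$

For at least one of any two consecutive large degrees, also $|E(0)|\ge cM^{\alpha-2}$.

*Proof:* The bounds on $I$ follow from (7) and (13), since $\rho/\rho_c$ lies between positive constants on $I$. In case 2 of Lemma 1 there is no cancellation, because $\sigma_+R_+$ and $\sigma_-R_-$ have the same sign.

Increasing $M$ by one adds $\omega_c$ to $\theta_c$. So one of any two consecutive degrees has $|\cos\theta_c|\ge\frac12\sin\omega_c$. The bounds at DC now follow from (10) and

$$|\operatorname{sign}\cos\theta_c+\sin\theta_c|\ge\tfrac12\cos^2\theta_c.\qquad∎$$

For $\alpha=\beta=d-1$ the weight is $\sin^{d-1}\omega$. Averaging over rotations about the pole shows that (10) also gives the central error of every best unweighted $L_1$ approximation to a cap on the sphere $S^d$.

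## V. Multidimensional Filters

*Theorem 4 (Narrowband Filters):* Let $d\ge1$ and $\eta>0$, and put $\theta_r=r-(d-1)\pi/2$. Let $r$ be sufficiently large, depending on $d$ and $\eta$, with $|\cos\theta_r|\ge\eta$. For each $N$, choose any optimal $d$-dimensional filter of order $N$ with cutoff $r/N$. As $N\to\infty$, the DC gains converge to a limit $g_d(r)$ that does not depend on these choices. As $r\to\infty$ with $|\cos\theta_r|\ge\eta$,

$$g_d(r)=1-\frac\pi2\,\Phi_{d-1}(0)\,r^{d-3}\big(\operatorname{sign}\cos\theta_r+\sin\theta_r+o(1)\big).\tag{14}$$

In particular, $|g_d(r)-1|$ has exact order $r^{d-3}$.

*Proof:* Put $\alpha=d-1$ and $\beta=0$. Consider the problem of minimizing

$$J(f)=\int_{\mathbb R}|f-1_{[-r,r]}|\,|s|^\alpha ds$$

over real even $f\in B_\alpha$. We show that both design problems converge to this problem, and that its solution is unique.

*Limits of one-dimensional filters.* Let $A_n$ be optimal with $\omega_c=r/n$. For any admissible $f$, the periodization $\sum_kf(n(\omega+2\pi k))$ is a cosine polynomial of degree at most $M$. Since $W(\omega)\le|\omega+2\pi k|^\alpha$ for all $k$,

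$$n^{\alpha+1}\int_{-\pi}^\pi W|A_n-D|\,d\omega\le\inf J.$$

By Bernstein's inequality, $|A_n|\ge\frac12\|A_n\|_\infty$ on an interval of length $1/n$. The integral of $W$ over such an interval is at least $cn^{-\alpha-1}$. So $\|A_n\|_\infty$ is bounded for fixed $r$, and $A_n(s/n)=O(e^{|\operatorname{Im}s|})$. By Montel's theorem and Fatou's lemma, a subsequence converges to a minimizer $f_*$ of $J$.

By (5), $J(f_*)\le Cr^\alpha$, so $f_*\not\equiv0$ for large $r$. Also $n\sin\omega_c\to r$, $\kappa\to r^{\alpha-2}$ and $\theta_c\to\theta_r$. The uniformity in Theorem 3 therefore shows that $f_*(0)$ has the expansion (14).

*Uniqueness.* For large $r$ and $n$, case 1 of Lemma 1 holds, and (11) gives $\sin\psi_c\ge\eta/2$. By (6), along a further subsequence,

$$n(1-a)\to y\in[\eta r/4,\,4r/\eta],\qquad \phi_n\to\phi.$$

Theorem 2 gives $\phi(0)>0$ if $r$ is large. All zeros of $\phi$ are simple. Indeed, for a multiple zero $s_0\neq0$, the function $\phi/(s^2-s_0^2)^2$ would belong to $B_\alpha$ by (8), contradicting (9).

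The error of $f_*$ has the sign of $\phi$, or of $-\phi$, almost everywhere. The error of any other minimizer $f$ has weakly the same sign. So both errors vanish at every zero of $\phi$ other than $\pm r$, and

$$P(s)=\frac{(f(s)-f_*(s))(s^2-r^2)}{\phi(s)}$$

is an even entire function of order at most one.

The entire function $s^\alpha(f-f_*)$ has a bounded Fourier transform supported in $[-1,1]$, so it is $O(e^{|\operatorname{Im}s|}/|\operatorname{Im}s|)$. By (8) and evenness, $P\to0$ along the four rays $\arg s=\pm1/5,\ \pi\pm1/5$. The sectors between these rays have openings smaller than $\pi$. The Phragmén–Lindelöf and Liouville theorems give $P\equiv0$.

*Limits of $d$-dimensional filters.* By the Paley–Wiener theorem, the radial functions in $L_1(\mathbb R^d)$ with spectrum in the unit ball are exactly the functions $f(\|\cdot\|_2)$ with $f\in B_\alpha$ even. Let $A_N$ be optimal. Periodizing $f_*(N\|\cdot\|_2)$ shows that its error is at most

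$$\tfrac12|S^{d-1}|\,N^{-d}J(f_*)\le CN^{-d}r^{d-1}.\tag{15}$$

For fixed $r$, the polynomial $A_N$ thus has $O(N^d)$ coefficients, each of size $O(N^{-d})$. So the functions $A_N(\cdot/N)$ are uniformly bounded on $\mathbb R^d$ and have spectrum in the unit ball.

By Fatou's lemma, every subsequential limit has $L_1$ distance at most $\frac12|S^{d-1}|J(f_*)$ from the indicator of the ball of radius $r$. Radial averaging does not increase this distance and preserves the value at the origin. By uniqueness, the average is $f_*(\|\cdot\|_2)$. Hence $A_N(\mathbf0)\to f_*(0)$. ∎

## VI. Comparison With Least Squares and Design Examples

In the same narrowband limit, the least-squares DC gain is the spherical Fourier integral of a ball at its center. It equals $\frac2\pi\operatorname{Si}r$ for $d=1$, $1-J_0(r)$ for $d=2$, and $\frac2\pi(\operatorname{Si}r-\sin r)$ for $d=3$. In general its error oscillates with amplitude of order $r^{(d-3)/2}$ [2]. Table I compares this with the amplitude of the leading term of (14).

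**Table I. Amplitude of the DC error in the narrowband limit**

| $d$ | $L_1$ | Least squares |
|---|---|---|
| 1 | $\pi r^{-2}$ | $(2/\pi)\,r^{-1}$ |
| 2 | $\pi r^{-1}$ | $\sqrt{2/\pi}\;r^{-1/2}$ |
| 3 | $2\mathscr C=1.0818\ldots$ | $2/\pi=0.6366\ldots$ |
| $\ge4$ | $\dfrac{2\pi\mathcal N_{d-1}}{d-2}\,r^{d-3}$ | order $r^{(d-3)/2}$ |

At DC, the $L_1$ criterion therefore has the smaller amplitude exactly when $d\le2$.

*Example 1—A Weighted Filter That Blocks DC:* Let $W=|1-e^{j\omega}|^2$, so that $\alpha=2$ and $\beta=0$. Then $\kappa=1$ and $\theta_c=\vartheta-\pi$, and Theorem 3 gives (1). If $\omega_c/\pi$ is irrational, the limit points of the DC gain fill exactly the interval

$$[1-2\mathscr C,\ 1+2\mathscr C]=[-0.0818\ldots,\ 2.0818\ldots].$$

Now fix a nondegenerate compact interval of cutoffs in $(0,\pi)$. For large $M$, it contains a subinterval on which $\vartheta$ runs over

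$$I_k=\big[\,2\pi k+\pi,\ 2\pi k+\tfrac{3\pi}2-\tfrac14\,\big]$$

for some integer $k$. There the optimal filter is unique, and so it depends continuously on $\omega_c$. The leading term of (1) is $1-\mathscr C>0.45$ at the left end. It is $1-\mathscr C(1+\cos\frac14)<-0.06$ at the right end. Hence, for every large $M$, some cutoff in the given interval has a unique optimal filter whose DC gain is exactly zero.

*Example 2—An Unweighted Three-Dimensional Filter That Blocks DC:* For $d=3$, formula (14) reads

$$g_3(r)=1+\mathscr C(\operatorname{sign}\cos r+\sin r)+o(1).$$

Fix a large $k$, and then any sufficiently large $N$. All optimal filters have positive DC gain when $N\omega_c$ is the left end of $I_k$, and negative DC gain when it is the right end.

For each cutoff, the optimal DC gains form a compact interval, and the graph of this interval-valued map is compact. If none of these intervals contained zero, the cutoffs with positive gains and those with negative gains would split $I_k/N$ into two disjoint nonempty closed sets. So some optimal filter with $N\omega_c\in I_k$ has zero DC gain.

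By (15), its $L_1$ error is at most $C/k$ times the volume of the passband. It is therefore an arbitrarily accurate low-pass filter in the $L_1$ sense, and it annihilates constant signals.

## VII. Discussion

For the weights (2), the $L_1$ criterion gives interior ripple of exact order $M^{-2}$, which quantifies the flatness observed in [1]. A zero of order $\alpha$ in the weight multiplies the scale of the error at DC by $M^\alpha$. In $d$ dimensions, the volume element supplies such a zero with $\alpha=d-1$. The flatness advantage at DC thus extends to narrowband two-dimensional filters and is reversed from dimension three on.

Two cases are not covered. We have not treated a transition band. Also, Theorem 4 concerns an iterated limit, and it makes no claim about a fixed spherical passband on the torus, where radial averaging is unavailable.

## Appendix I. Proof of Theorem 1

Let $\Sigma=\{0\le u\le\pi,\ v>0\}$, and define the Schwarz integral

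$$F(z)=\frac1\pi\int_0^\pi\frac{1-z^2}{1-2z\cos t+z^2}\,h(t)W(t)\,dt,\qquad w=\frac{\pi F}{4W}.$$

On the unit circle $\operatorname{Re}F=hW$ away from the jumps, and (4) gives $F=O(z^n)$. We study $\tan w$. The tangent substitution is classical in unweighted $L_1$ problems; see the account of Geronimus's work in [13]. Products like $RF$ below also appear in [4, Theorem 2.1].

*Lemma 3:* There is $a\in[-1,1]$ such that $H=RF/\rho$ is analytic with positive real part in $|z|<1$. Moreover,

$$F=z^nb\,F_0,\qquad F_0=\frac{(1-az)^2H}{z^{n+1}R},\qquad |F_0|\ge|S|,\tag{16}$$

where $S=(1-z)^\alpha\big(\frac{1+z}2\big)^\beta$. The functions $H$ and $F_0$ are positive on $(-1,1)$.

*Proof:* As a polynomial in $\xi$, the quotient $(R(x)-R(\xi))/(x-\xi)$ has degree $n$ and a leading coefficient independent of $x$. So (4) gives

$$RF=\frac{z^{-1}-z}2\,G(x),\qquad G(x)=\lambda+\int_{-1}^1\frac{d\mu(\xi)}{x-\xi}.$$

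Here $\lambda$ is a real constant, and $\mu$ is the image of $|R|W\,dt/\pi$ under $\xi=\cos t$.

If $\lambda=0$, take $a=0$. If $\lambda<0$, let $x_a$ be the zero of $G$ in $(1,\infty)$ if there is one. Otherwise let $x_a=1$, in which case $G(1)\le0$. In both cases

$$\frac{G(x)}{x_a-x}=\int\frac{d\mu(\xi)}{(x_a-\xi)(x-\xi)}+\frac{|G(x_a)|}{x-x_a}.$$

Choose $a\in(0,1]$ with $a+a^{-1}=2x_a$, so that $\rho=2a(x_a-x)$. The case $\lambda>0$ is symmetric, with $a<0$.

In every case, $G/\rho$ is the Cauchy transform of a finite positive measure on $[-1,1]$. Since the Schwarz kernel has positive real part, so does $H$.

The factorization follows from $\rho=(1-az)^2b/z$. The polynomial $z^{n+1}R$ has all its zeros on the unit circle. Thus each factor of $F_0$ is outer and positive on $(-1,1)$. On the circle, $|F_0|=|F|\ge W=|S|$ almost everywhere. Since $S$ is also outer, the inequality holds in the disc. ∎

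*Lemma 4:* On $\Sigma$ we have $|w|\le Ce^{-nv/4}$ for $v\ge1/n$. There is $K\ge3$ such that, for large $n$, $|\operatorname{Re}w|\le\pi/3$ wherever $\delta(\omega)\ge K/n$.

*Proof:* Fix an even integer $m>\gamma+2$, and put

$$p(t)=\Big(\frac{\sin(t/2m)}{t/2m}\Big)^m.$$

This function has type $1/2$, and $p(jt)\ge\max(1,ce^{t/4})$ for $t\ge0$. We claim that

$$p(jnv)\,F(e^{j\omega})=\frac1\pi\int_{\mathbb R}p(nt)\,(hW)(u+t)\,\frac{v-jt}{t^2+v^2}\,dt.\tag{17}$$

If $(hW)(t)$ is replaced by $e^{jkt}$, the right side equals $2p(jnv)e^{jk\omega}$ for $k\ge n$ and $0$ for $k\le-n$, by residues. By (4), $hW$ has no other frequencies. Passing to the limit in its Fejér means proves (17).

For $v\ge1/n$, (3) and (17) give the first bound. Choose $L\ge1$ so that this bound is at most $\pi/3$ for $nv\ge L$.

Now let $nv\le L$ and $n\delta\ge K\ge2L$. Taking real and imaginary parts in (17), and using (3), gives

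$$\frac{|\operatorname{Re}F|}{|W|}\le\sup_tp(t)\Big(1+\frac{2|t|}K\Big)^\gamma\le1+\frac CK,\qquad \frac{|\operatorname{Im}F|}{|W|}\le C\log\Big(2+\frac1{nv}\Big).$$

Also $|\arg W|\le Cv/\delta\le Cnv/K$. Hence $|\operatorname{Re}(F/W)|\le1+C/K$, which is at most $4/3$ for large $K$. ∎

Fix this $K$. Logarithms and arguments of $F_0$, $H$ and $S$ refer to the branches for which the logarithm is real on $(-1,1)$.

*Lemma 5:* There is $v_0\in\{1/n,3/n\}$ such that, with $x_0=\cosh v_0$,

$$R(\cosh v)\le C(nv)^3e^{(n+1)v}R(x_0),\qquad v\ge v_0.\tag{18}$$

Moreover, $|\arg F_0|\le C$ on the part of $\Sigma$ where $\delta(\omega)\le K/n$.

*Proof:* The pseudohyperbolic distance between $e^{-1/n}$ and $e^{-3/n}$ is $1/(2\cosh(1/n))>1/4$. So $|b|\ge1/8$ at one of these points, which we call $e^{-v_0}$. By Lemma 4, $F_0\le CS$ there.

The functions $1-az$ and $H$ have positive real part in the half-plane $v>0$. By Harnack's inequality, each grows by a factor of at most $v/v_0$ between $jv_0$ and $jv$. Also

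$$F_0(e^{-v})\ge S(e^{-v})\ge2^{-\beta}S(e^{-v_0})\ge cF_0(e^{-v_0}).$$

Solving (16) for $R$ gives (18).

Let $x_1,\dots,x_{n+1}$ be the zeros of $R$. Taking $v=2v_0$ in (18) gives

$$\prod_k\Big(1+\frac{\cosh2v_0-x_0}{x_0-x_k}\Big)\le C,\qquad\text{hence}\qquad\sum_k\frac1{x_0-x_k}\le Cn^2.$$

For $\omega\in\Sigma$ with $|\omega|\le K/n$, we have $|x-x_0|\le C/n^2$, and $x-x_k$ avoids the negative real axis. The inequality $|\arg(1+\zeta)|\le\pi|\zeta|$ therefore gives $|\arg R(x)|\le C$. The other factors of $F_0$ also have bounded arguments there. The symmetry $x\mapsto-x$, which exchanges $\alpha$ and $\beta$, gives the same bound near $\pi$. ∎

We now prove the theorem. The functions

$$\ell_1(w)=\log\frac{\tan w}w,\qquad \ell_2(w)=\log\frac{\sin2w}{2w}$$

are even and analytic on $|\operatorname{Re}w|<\pi/2$, and they vanish at $0$. In the right half of this strip, $w$, $\tan w$ and $\sin2w$ all have positive real part. So $|\operatorname{Im}\ell_i|<\pi$, and hence $|\operatorname{Im}\ell_i|\le C|w|$.

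On $\Sigma_K=\{\omega\in\Sigma:\delta(\omega)\ge K/n\}$, Lemma 4 allows us to define

$$\Lambda_1=\ell_1(w)+\log\frac{\pi F_0}{4S},\qquad \Lambda_2=\ell_2(w)+\log\frac{\pi H}2.$$

Since $W=Sz^ne^{-j\theta}$, we have

$$\tan w=b\,e^{j\theta}e^{\Lambda_1},\qquad e^{\Lambda_2}=\frac{RW}\rho\sin2w.\tag{19}$$

The identity $2/\sin2w=\tan w+\cot w$ turns (19) into (7), with $\varepsilon_1=-j\Lambda_1$ and $\varepsilon_2=\Lambda_2$. It remains to continue and estimate these two functions.

*Reflection.* On the interval $(K/n,\pi-K/n)$, away from the zeros of $R$, we have $\operatorname{Re}w=\pi h/4$. Thus $|\tan w|=1$ and $\sin2w=h\cosh(2\operatorname{Im}w)$. By (19), $\operatorname{Re}\Lambda_1=0$ and $e^{\Lambda_2}>0$ there. Since $|\operatorname{Im}\Lambda_2|\le3\pi/2$, it follows that $\operatorname{Im}\Lambda_2=0$.

At a zero of $R$, the function $hW$ jumps, so $|\operatorname{Im}w|\to\infty$ and $|\tan w|\to1$. Both $\operatorname{Re}\Lambda_1$ and $\operatorname{Im}\Lambda_2$ are therefore bounded near such a point, and the singularity is removable. By Schwarz reflection, $\Lambda_1$ and $\Lambda_2$ extend analytically to

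$$\Sigma^*=\{0<u<\pi,\ \delta(\omega)>K/n\}.$$

*Maximum principle.* For fixed $n$, the functions $\operatorname{Im}\Lambda_i$ are bounded on $\Sigma^*$ by (16). On the vertical sides $z$ is real, so Lemma 4 gives $|\operatorname{Im}\Lambda_i|\le Ce^{-n|v|/4}$. On the two circular arcs, Lemma 5 gives $|\operatorname{Im}\Lambda_i|\le C$. Also $\operatorname{Im}\Lambda_i\to0$ as $|v|\to\infty$.

The positive harmonic function

$$\operatorname{Re}\Big[\frac1{1+n\omega}+\frac1{1+n(\pi-\omega)}\Big]$$

is at least $(1+n^2v^2)^{-1}$ on the sides and at least $(1+K)^{-2}$ on the arcs. Comparison with it gives $|\operatorname{Im}\Lambda_i|\le C/(n\delta)$ on $\Sigma^*$.

The gradient estimate for harmonic functions now gives $|\Lambda_i'|\le C/(n\delta^2)$ on the discs of the theorem. Since $\operatorname{Re}\Lambda_1=0$ on the real axis, $|\Lambda_1|\le C/(n\delta)$ on these discs. Multiplying $R$ by a positive constant adds a real constant to $\Lambda_2$, so we may assume $\Lambda_2(\pi/2)=0$. Integrating $\Lambda_2'$ gives the same bound for $\Lambda_2$. ∎

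## Appendix II. Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2:* For $|s|\le T$ with $T\ge3$, we have $|\cos(s/n)-x_k|\le\cosh(T/n)-x_k$. By (18), the functions $\chi_n(s)=R(\cos(s/n))/R(x_0)$ satisfy

$$|\chi_n(s)|\le CT^3e^{(1+1/n)T}.$$

They equal $1$ at $j$ or at $3j$. So they form a normal family whose limits are nonzero and of type at most one. In particular, $\max_{[2K,3K]}|\chi_n|$ is bounded below.

By (7), $\phi_n$ is bounded on $[2K,3K]$. Hence $\phi_n$ is a bounded positive multiple of $\chi_n$. This proves local boundedness and the bound on the type.

Passing to the limit in (6) and (7) gives (8), so $\phi\not\equiv0$. By Hurwitz's theorem its zeros are real. Since $\phi_n(j)>0$, also $\phi(j)>0$.

Finally, each $f\in B_\alpha$ is integrable, and its Fourier transform vanishes outside $(-1,1)$. It is therefore orthogonal to the bounded periodic function $n^\alpha(hW)(s/n)$, whose frequencies have modulus at least one. These functions are dominated by $|s|^\alpha$ and tend to $|s|^\alpha\operatorname{sign}\phi(s)$ almost everywhere. This gives (9). ∎

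*Proof of Theorem 2:* Consider any real even entire function $\phi$ of type at most one that has only real zeros, satisfies (9) and $\phi(j)>0$, and obeys

$$s^\alpha\phi(s)=\cos(s-\alpha\pi/2)+O(1/s),\qquad s\to+\infty.\tag{20}$$

Every limit in Lemma 2 with $y=\infty$ is such a function. We show that there is only one.

If $\phi(0)=0$, then $f=\phi/s^2$ contradicts (9). If $s_0\ne0$ is a multiple zero, then $f=\phi/(s^2-s_0^2)^2$ does. So all zeros are simple. Since $\phi$ is real and has no zero on the segment from $0$ to $j$, we have $\phi(0)>0$.

Given two such functions, put $t=\phi(j)/\tilde\phi(j)>0$ and

$$f=\frac{\phi-t\tilde\phi}{s^2+1}\in B_\alpha.$$

The function $f\cdot(\operatorname{sign}\phi-\operatorname{sign}\tilde\phi)|s|^\alpha$ is nonnegative, and it is positive wherever the two signs are opposite. By (9), its integral is zero. So $\phi$ and $\tilde\phi$ have the same zeros. By Hadamard factorization and evenness they are proportional, and by (20) they are equal.

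This defines $\Phi=\Phi_\alpha$ and proves the convergence. The hypothesis $n(1-a)\to\infty$ does occur: take $\omega_c=\pi/2$ and degrees with $|\cos\theta_c|\ge1/2$, and apply Lemma 1, (6) and (11).

The functions $\operatorname{sign}\cos s$ and $\operatorname{sign}\sin s$ have no frequencies in $(-1,1)$. So $\cos s$ and $\sin s/s$ have all the required properties for $\alpha=0$ and $\alpha=1$, respectively.

Now let $\alpha>1$, and put $\Gamma=\int_{\mathbb R}|\Phi||s|^{\alpha-2}ds$, which is finite by (20). For even $f\in B_{\alpha-2}$, apply (9) to $(f-f(0)\Phi/\Phi(0))/s^2$. This gives

$$\int_{\mathbb R}f\operatorname{sign}\Phi\;|s|^{\alpha-2}ds=\frac{\Gamma}{\Phi(0)}\,f(0).\tag{21}$$

Passing to the even part of $f$ does not increase its norm. So $\Phi$ is extremal and $\mathcal N_\alpha=\Phi(0)/\Gamma$.

It remains to show that $\Gamma=2/(\alpha-1)$. Apply (21) to $f_\epsilon(s)=\Phi((1-\epsilon)s)$, and subtract the result from the norm of $f_\epsilon$:

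$$\big((1-\epsilon)^{1-\alpha}-1\big)\Gamma=2\int_0^\infty\big(|f_\epsilon|-f_\epsilon\operatorname{sign}\Phi\big)s^{\alpha-2}ds.\tag{22}$$

Fix $\eta>0$ and split the integral at $s=\eta/\epsilon$.

The integrand vanishes outside the intervals $[s_k,s_k/(1-\epsilon)]$, where $s_k$ are the positive zeros of $\Phi$. By (8) and Cauchy's estimate, $\Phi'(s)=O(s^{-\alpha})$. So $|f_\epsilon|\le C\epsilon s_k^{1-\alpha}$ on the $k$th interval, and this interval contributes $O(\epsilon^2)$. There are $O(\eta/\epsilon)$ zeros below $\eta/\epsilon$. The first part of the integral is therefore $O(\eta\epsilon)$.

In the second part, substitute $t=\epsilon s$ and put $\xi=t/\epsilon-\alpha\pi/2$. By (20), $s^\alpha f_\epsilon=\cos(\xi-t)+o(1)$ uniformly as $\epsilon\to0$. Also $\operatorname{sign}\Phi=\operatorname{sign}\cos\xi$ outside a set whose measure tends to zero in each bounded interval of $t$. Averaging over the fast phase $\xi$ shows that the second part equals

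$$\epsilon\Big(\frac2\pi\int_\eta^\infty\frac{1-\cos t}{t^2}\,dt+o(1)\Big).$$

Divide (22) by $\epsilon$, let $\epsilon\to0$, and then let $\eta\to0$. Since $\int_0^\infty(1-\cos t)\,t^{-2}dt=\pi/2$, we obtain $(\alpha-1)\Gamma=2$.

Finally, rescaling from type $\pi$ to type one gives $\mathcal N_2=\mathscr C/\pi$. ∎

## References

[1] L. D. Grossmann and Y. C. Eldar, "An $L_1$-method for the design of linear-phase FIR digital filters," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[2] M. A. Pinsky, N. K. Stanton, and P. E. Trapa, "Fourier series of radial functions in several variables," *J. Funct. Anal.*, vol. 116, 1993.

[3] L. Hörmander and B. Bernhardsson, "An extension of Bohr's inequality," in *Boundary Value Problems for Partial Differential Equations and Applications*. Paris: Masson, 1993.

[4] A. Bondarenko, J. Ortega-Cerdà, D. Radchenko, and K. Seip, "The Hörmander–Bernhardsson extremal function," arXiv:2504.05205.

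[5] E. Moskona, P. Petrushev, and E. B. Saff, "The Gibbs phenomenon for best $L_1$-trigonometric polynomial approximation," *Constr. Approx.*, vol. 11, pp. 391–416, 1995.

[6] A. G. Babenko and Yu. V. Kryakin, "Integral approximation of the characteristic function of an interval by trigonometric polynomials," *Proc. Steklov Inst. Math.*, vol. 264, suppl. 1, 2009.

[7] M. V. Deikalova, "Integral approximation of the characteristic function of a spherical cap by algebraic polynomials," *Proc. Steklov Inst. Math.*, vol. 273, suppl. 1, 2011.

[8] Y. Nakatsukasa and A. Townsend, "Error localization of best $L_1$ polynomial approximants," arXiv:1902.02664.

[9] A. Kroó and F. Peherstorfer, "Asymptotic representation of weighted $L_\infty$- and $L_1$-minimal polynomials," *Math. Proc. Cambridge Philos. Soc.*, vol. 144, 2008.

[10] F. Gonçalves, D. Radchenko, and A. P. Ramos, "The Hörmander–Bernhardsson function in higher dimensions," arXiv:2608.22198.

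[11] D. V. Gorbachev, "The Nikolskii constant in arbitrary dimension," arXiv:2608.22578; "Exact asymptotics of the multidimensional Nikolskii constant," arXiv:2609.06240.

[12] A. Solyanik, "On best approximation and estimates of Bohr–Favard type on the sphere for functions with bounded Laplacian," arXiv:2610.14811.

[13] D. V. Gorbachev, "Sharp Bernstein–Nikolskii inequalities for polynomials and entire functions of exponential type," arXiv:2609.32072.
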